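# Consistency of Importance Resampling by Shifting and Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance resampling corrects off-policy data by drawing transitions from a replay buffer in proportion to their importance ratios. Schlegel et al. (2019) proved that its bias-corrected form is almost surely consistent even when the buffer has a fixed length. Their proof builds a Markov chain of buffers and mini-batch estimates, then applies the ergodic theorem. In this work, we prove the same theorem without that chain and without citing an ergodic theorem. The argument uses one elementary fact: the long-run average of a bounded sequence is unchanged by shifting time, or by replacing each term with its conditional mean. It also shows that resampling and ordinary importance sampling have the same long-run average on bounded data streams, Markov or not.

## 1 Introduction

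A reinforcement learning agent often needs predictions about policies other than the one it follows. Importance sampling (IS) provides them by multiplying each update by a ratio of action probabilities, and large ratios make those updates erratic. An alternative, derived from Sampling Importance Resampling (Rubin, 1988), lets the ratios decide which stored transitions are replayed. Schlegel et al. (2019) developed this approach for off-policy prediction, together with a variant called Bias-Corrected Importance Resampling (BC-IR).

Their central guarantee concerns the algorithm with finite memory. If the buffer is a sliding window of fixed length, the time average of the BC-IR updates still converges almost surely to the expected target-policy update (their Theorem 3.2).¹ The obstacle is dependence: transitions are correlated, and successive buffers overlap in all but one position.

The usual response is to enlarge the state. Schlegel et al. pass from the chain of states to chains of transitions, of buffers, and of estimate–buffer pairs. They apply the ergodic theorem (Levin and Peres, 2017) to the last of these and compute its stationary mean. For uniform replay, Di Castro Shashua et al. (2022) likewise show that the buffer and mini-batch indices form an irreducible, aperiodic chain. Lim and Lee (2024), also for uniform replay, separate mini-batch noise from buffer noise and obtain finite-time bounds from concentration and mixing estimates. Both later analyses assume aperiodicity, and we know of no later proof that simplifies the BC-IR theorem.

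In this work, we average over time before using any property of the environment. Apart from boundary terms, each transition lies in exactly $n$ windows of length $n$, and in expectation it contributes $1/n$ of its IS update to each. The buffer therefore drops out of the problem, and only the visit frequencies of the original states remain. The two operations that remove the buffer also determine those frequencies.

The tools are classical. Our one lemma is proved by Rajchman's (1932) subsequence argument. The treatment of visit frequencies is the finite-state case of the martingale proof of Breiman's (1960) strong law (see also Benoist and Quint, 2016). The contribution is to combine them into a short proof of the full theorem in which the distribution of a buffer never appears.

¹ Their bias and variance theorems concern a single buffer and are not revisited here.

## 2 Background

Consider a Markov decision process with finite state set $\mathcal S$, finite action set $\mathcal A$ and transition probabilities $P(s'\mid s,a)$. A behavior policy $\mu$ generates transitions $X_t=(S_t,A_t,S_{t+1})$ for $t\ge1$. The target policy $\pi$ satisfies the usual coverage condition: $\mu(a\mid s)>0$ whenever $\pi(a\mid s)>0$. The importance ratio is $\rho_t=\pi(A_t\mid S_t)/\mu(A_t\mid S_t)$.

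An *update* is a fixed function $\Delta$ from transitions to $\mathbb R^d$, such as the temporal difference update at a given weight vector. We write $\Delta_t=\Delta(X_t)$, and $|\cdot|$ for the Euclidean norm. There are finitely many transitions, so $\rho_t$ and $\Delta_t$ are bounded. Throughout, "bounded" means bounded by a deterministic constant that does not depend on $t$.

Let $P_\mu(s,s')=\sum_a\mu(a\mid s)P(s'\mid s,a)$. When this matrix is irreducible, it has a unique stationary distribution $d_\mu$. The quantity to be estimated is

$$
\mathbb E_\pi[\Delta]=\sum_s d_\mu(s)\,g(s),
\qquad\text{where}\qquad
g(s)=\sum_{a,s'}\pi(a\mid s)P(s'\mid s,a)\,\Delta(s,a,s').
$$

Let $\mathcal F_t=\sigma(S_1,X_1,\dots,X_{t-1})$ be the history up to the arrival in $S_t$. Given $\mathcal F_t$, the action has distribution $\mu(\cdot\mid S_t)$, and the ratio converts these probabilities to those of $\pi$. This gives the standard IS identity

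$$
\mathbb E[\rho_t\Delta_t\mid\mathcal F_t]=g(S_t). \tag{1}
$$

## 3 Importance Resampling with a Sliding Window

Fix a buffer length $n\ge1$ and a mini-batch size $k\ge1$. At step $t$ the buffer is $B_t=(X_{t+1},\dots,X_{t+n})$, with mean ratio $\bar\rho_t=\frac1n\sum_{i=1}^n\rho_{t+i}$. Using fresh randomness, BC-IR draws positions $I_{t,1},\dots,I_{t,k}\in\{1,\dots,n\}$, each equal to $i$ with probability $\rho_{t+i}/(n\bar\rho_t)$. It returns

$$
X_{\mathrm{BC}}^{(t)}=\frac{\bar\rho_t}{k}\sum_{j=1}^k\Delta_{t+I_{t,j}}.
$$

If every ratio in the buffer is zero, nothing is drawn and $X_{\mathrm{BC}}^{(t)}=0$, in keeping with the prefactor $\bar\rho_t$.

We work under the same assumption as Schlegel et al. (2019).

**Assumption 1.** The transitions form one trajectory of a finite MDP under a fixed policy $\mu$, and $P_\mu$ is irreducible.

The initial distribution is arbitrary, and the chain may be periodic. Proofs are in Appendix A.

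### 3.1 Conditional Mean of BC-IR

Let $\mathcal G_t$ be generated by the *entire* trajectory together with the mini-batches drawn before step $t$. The behavior policy is fixed, so resampling has no influence on the trajectory. Given $\mathcal G_t$, the positions $I_{t,j}$ therefore have the probabilities stated above, and

$$
\mathbb E\big[X_{\mathrm{BC}}^{(t)}\mid\mathcal G_t\big]
=\bar\rho_t\sum_{i=1}^n\frac{\rho_{t+i}}{n\bar\rho_t}\Delta_{t+i}
=\frac1n\sum_{i=1}^n\rho_{t+i}\Delta_{t+i}. \tag{2}
$$

When $\bar\rho_t=0$, the first and last expressions are both zero. This cancellation is the purpose of the bias correction, and it also appears in the original analysis.

### 3.2 Consistency of BC-IR

The right side of (2) is an average of $n$ shifted copies of the IS sequence. A shift does not change a long-run average, which is why no growth of the buffer is needed.

**Theorem 3.1** (Schlegel et al., 2019, Theorem 3.2). *Suppose Assumption 1 holds and $\mathbb E_\pi[|\Delta|]<\infty$. For every $n,k\ge1$,*

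$$
\frac1T\sum_{t=1}^T X_{\mathrm{BC}}^{(t)}\longrightarrow\mathbb E_\pi[\Delta]
\qquad\text{almost surely as }T\to\infty.
$$

The proof is in Appendix A.1. In the model of Schlegel et al., the cumulant (reward) is a function of $(s,a,s')$, so the moment condition holds automatically. It becomes a restriction if rewards may be random and unbounded. Appendix A.2 covers that reading as well, by truncation.

The original proof needs the Markov property and irreducibility of three derived chains, the stationary law of the buffer, and an expectation under that law. The last calculation can be shortened using stationarity, but the derived chains and the ergodic theorem remain. The textbook proof of that theorem in turn uses return times, the strong Markov property and the i.i.d. strong law. Appendix A.1 uses none of these, and its only probabilistic estimate is the second moment of a sum of orthogonal terms.

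The step that removes the buffer does not use the Markov property, so it gives a more general statement.

**Proposition 3.2.** *Let $(\rho_t,\Delta_t)$ be any bounded random sequence with $\rho_t\ge0$, and run BC-IR on it using independent randomness. Then*

$$
\frac1T\sum_{t=1}^T\Big(X_{\mathrm{BC}}^{(t)}-\rho_t\Delta_t\Big)\longrightarrow0
\qquad\text{almost surely.}
$$

On such data, BC-IR is consistent exactly when IS is.

## 4 Conclusion

We proved the sliding-window consistency of BC-IR by shifting and conditioning. These two operations reduce resampling to IS, reduce IS to state frequencies, and show that the frequencies are asymptotically stationary. The resampling rule enters the bounded case only through (2), so the argument also covers stratified and systematic resampling. Like the original theorem, the result concerns a fixed update function. It does not address convergence of weights that change during learning.

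## References

Y. Benoist and J.-F. Quint. *Random Walks on Reductive Groups*. Springer, 2016.

L. Breiman. The strong law of large numbers for a class of Markov chains. *Annals of Mathematical Statistics*, 31, 1960.

S. Di Castro Shashua, S. Mannor, and D. Di Castro. Analysis of stochastic processes through replay buffers. *International Conference on Machine Learning*, 2022. arXiv:2206.12848.

D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

H.-D. Lim and D. Lee. Finite-time analysis of temporal difference learning with experience replay. *Transactions on Machine Learning Research*, 2024. arXiv:2306.09746.

A. Rajchman. Zaostrzone prawo wielkich liczb. *Mathesis Polska*, 6, 1932.

D. B. Rubin. Using the SIR algorithm to simulate posterior distributions. *Bayesian Statistics 3*, 1988.

M. Schlegel, W. Chung, D. Graves, J. Qian, and M. White. Importance resampling for off-policy prediction. *Advances in Neural Information Processing Systems*, 2019. arXiv:1906.04328.

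## A Proofs and Additional Results

### A.1 Consistency with a fixed buffer length

For sequences of random vectors, write

$$
U_t\simeq V_t
\qquad\text{if}\qquad
\frac1T\sum_{t=1}^T(U_t-V_t)\to0\quad\text{almost surely.}
$$

This is an equivalence relation, and it is preserved by finite linear combinations.

**Lemma A.1.** *Suppose $|U_t|\le C$ for all $t$.*

*(a) Shifting: $U_{t+i}\simeq U_t$ for each fixed $i\ge1$.*

*(b) Conditioning: if $(\mathcal H_t)$ is an increasing sequence of $\sigma$-fields and each $U_t$ is $\mathcal H_{t+1}$-measurable, then $U_t\simeq\mathbb E[U_t\mid\mathcal H_t]$.*

*Proof.* (a) The two partial sums differ by at most $2iC$ in norm.

(b) Put $D_t=U_t-\mathbb E[U_t\mid\mathcal H_t]$ and $M_T=\sum_{t=1}^TD_t$, so that $|D_t|\le2C$. For $u<t$, the vector $D_u$ is $\mathcal H_t$-measurable and $\mathbb E[D_t\mid\mathcal H_t]=0$, so $\mathbb E\langle D_u,D_t\rangle=0$. Hence $\mathbb E|M_T|^2\le4C^2T$, and

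$$
\mathbb E\sum_{m\ge1}\left|\frac{M_{m^2}}{m^2}\right|^2\le\sum_{m\ge1}\frac{4C^2}{m^2}<\infty.
$$

The series inside the expectation is thus finite almost surely, and its terms tend to zero. If $m^2\le T<(m+1)^2$, then $T-m^2\le2m$, so almost surely

$$
\frac{|M_T|}{T}\le\frac{|M_{m^2}|}{m^2}+\frac{4C}{m}\longrightarrow0. \qquad\square
$$

**Theorem 3.1.** *Under Assumption 1, if $\mathbb E_\pi[|\Delta|]<\infty$, then $\frac1T\sum_{t=1}^TX_{\mathrm{BC}}^{(t)}\to\mathbb E_\pi[\Delta]$ almost surely.*

*Proof.* Let $e_s$ be the indicator row vector of state $s$. The sequences $X_{\mathrm{BC}}^{(t)}$, $\rho_t\Delta_t$ and $e_{S_{t+1}}$ are bounded. The first is $\mathcal G_{t+1}$-measurable and the other two are $\mathcal F_{t+1}$-measurable, so Lemma A.1 applies to each.

Condition using (2), then shift, then condition using (1):

$$
X_{\mathrm{BC}}^{(t)}
\;\simeq\;\frac1n\sum_{i=1}^n\rho_{t+i}\Delta_{t+i}
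\;\simeq\;\rho_t\Delta_t
\;\simeq\;g(S_t). \tag{3}
$$

For the states, shift and then condition on $\mathcal F_t$:

$$
e_{S_t}\;\simeq\;e_{S_{t+1}}\;\simeq\;e_{S_t}P_\mu. \tag{4}
$$

Let $\nu_T=\frac1T\sum_{t=1}^Te_{S_t}$ be the vector of visit frequencies. By (4), $\nu_T-\nu_TP_\mu\to0$ almost surely. On this event, every limit point of $(\nu_T)$ is a stationary distribution and so equals $d_\mu$. The probability simplex is compact, so $\nu_T\to d_\mu$. Therefore

$$
\frac1T\sum_{t=1}^Tg(S_t)=\sum_s\nu_T(s)g(s)\longrightarrow\sum_sd_\mu(s)g(s)=\mathbb E_\pi[\Delta],
$$

and (3) gives the same limit for BC-IR. $\square$

*Proof of Proposition 3.2.* Define $\mathcal G_t$ with the whole data sequence in place of the trajectory. The first two links of (3) use only (2) and boundedness, so they still hold. $\square$

*Remark.* Uniqueness of $d_\mu$ is already implicit in the definition of $\mathbb E_\pi[\Delta]$, and it requires no ergodic theory. Let $v$ be the difference of two stationary distributions, and let $v^+$ be its positive part. From $v=vP_\mu$ we get $v^+\le v^+P_\mu$ entrywise. Both sides have the same sum, so they are equal. No transition can therefore leave $\{s:v(s)>0\}$, and by irreducibility this set is empty or all of $\mathcal S$. Since $v$ sums to zero, the set is empty and $v=0$. Likewise, no transition leaves the support of $d_\mu$, so $d_\mu(s)>0$ for every $s$.

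### A.2 Unbounded random rewards

Suppose now that $X_t=(S_t,A_t,R_{t+1},S_{t+1})$, where $(R_{t+1},S_{t+1})$ has an arbitrary law determined by $(S_t,A_t)$. Let $\Delta$ be a measurable function of this transition, and put $g(s)=\mathbb E_\pi[\Delta\mid S=s]$. For bounded $\Delta$, Appendix A.1 applies unchanged.

To remove the bound we use Kolmogorov's strong law: averages of i.i.d. integrable random variables converge almost surely to their mean. It is needed only for this extension.

**Proposition A.2.** *Theorem 3.1 holds in this model whenever $\mathbb E_\pi[|\Delta|]<\infty$.*

*Proof.* For an integer $L\ge1$, define

$$
\Delta^L=\Delta\,\mathbf 1\{|\Delta|\le L\},\qquad
w_L=\rho\,|\Delta-\Delta^L|,\qquad
\varepsilon_L=\sum_s\mathbb E_\pi\big[\,|\Delta-\Delta^L|\;\big|\;S=s\big].
$$

Every $d_\mu(s)$ is positive, so $\varepsilon_L$ is finite, and $\varepsilon_L\to0$ by dominated convergence. Also $|\mathbb E_\pi[\Delta]-\mathbb E_\pi[\Delta^L]|\le\varepsilon_L$.

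Let $Y_t^L$ be the BC-IR estimate computed from $\Delta^L$ with the same sampled positions. Let $\kappa$ be the largest importance ratio divided by the smallest positive one. Only transitions with a positive ratio are sampled, so

$$
\big|X_{\mathrm{BC}}^{(t)}-Y_t^L\big|\le\kappa\sum_{i=1}^nw_L(X_{t+i}). \tag{5}
$$

The claim depends only on the law of the process, so we may generate the trajectory as follows. For every pair $(t,s)$, independently of one another and of $S_1$, draw a transition $Z_t(s)$ from state $s$ under $\mu$. Then set $X_t=Z_t(S_t)$. Now $w_L(X_t)\le\sum_sw_L(Z_t(s))$, and these upper bounds are i.i.d. with mean $\varepsilon_L$.

By Kolmogorov's law, the time average of the right side of (5) has limit superior at most $n\kappa\varepsilon_L$ almost surely. By the bounded case, the time average of $Y_t^L$ tends to $\mathbb E_\pi[\Delta^L]$ almost surely. Hence, with probability one, for every integer $L\ge1$,

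$$
\limsup_{T\to\infty}\left|\frac1T\sum_{t=1}^TX_{\mathrm{BC}}^{(t)}-\mathbb E_\pi[\Delta]\right|\le(n\kappa+1)\,\varepsilon_L.
$$

Letting $L\to\infty$ completes the proof. $\square$
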